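# Optimizing the Coarse-Grid Weight of Two-Grid SESOP: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Hong, Yavneh, and Zibulevsky on the optimal weight of the coarse-grid correction in two-grid SEquential Subspace OPtimization (SESOP-TG). The correction translates one group of eigenvalues and leaves the other group fixed. Aligning the left ends of the two groups simultaneously minimizes the width of the spectrum and maximizes its smallest element, so it minimizes the condition number. The argument uses no derivatives and no case distinctions, and it removes one of the theorem's two ordering hypotheses. We then deduce fixed stepsizes that are optimal among all real choices.

**Key words.** SESOP, multigrid, coarse-grid correction, condition number, optimal stepsizes

**AMS subject classifications.** 65N55, 65F08, 65F10, 65K05

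## 1. Introduction

Multigrid methods are often accelerated by treating the coarse-grid correction (CGC) as one search direction among several. In the SESOP-TG method of Hong, Yavneh, and Zibulevsky [5], the other directions are the gradient and the previous steps. For quadratic problems with one previous step and fixed stepsizes, the best asymptotic convergence factor (ACF) is determined by the condition number of a matrix $\mathbf A_\alpha$, where $\alpha$ weights the gradient against the CGC. The main theorem of [5, Section 3.2] finds the optimal $\alpha$ and the optimal condition number when the prolongation consists of eigenvectors.

In this paper we derive that theorem from the identity

$$
\frac{\lambda_{max}}{\lambda_{min}}=1+\frac{\lambda_{max}-\lambda_{min}}{\lambda_{min}} .
$$

On the left, the numerator and denominator compete, because strengthening the CGC can raise both. On the right, a single weight makes the numerator as small as possible and the denominator as large as possible.

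The rest of this section recalls the setting and the earlier proofs. Section 2.1 relates the ACF to the condition number. Section 2.2 contains the complete proof of the theorem and does not depend on Section 2.1. Consequences are given in Sections 2.3 and 2.4, and Section 3 concludes.

Vectors and matrices are written in boldface, and SPD stands for symmetric positive-definite. For a matrix with real positive eigenvalues, the condition number is $\kappa=\lambda_{max}/\lambda_{min}$, as in [5].

### 1.1. SESOP-TG with fixed stepsizes

Let $\mathbf A\in\mathbb R^{N\times N}$ be SPD, and let $\mathbf a_1,\dots,\mathbf a_N$ be a basis of eigenvectors, with eigenvalues $a_1,\dots,a_N$ in any order. The prolongation is $\mathbf I_H^h=[\mathbf a_1\ \cdots\ \mathbf a_{N_c}]$, where $1\le N_c<N$. The Galerkin coarse matrix and the CGC matrix are

$$
\mathbf A_H=(\mathbf I_H^h)^T\mathbf A\,\mathbf I_H^h,\qquad
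\boldsymbol\Pi=\mathbf I_H^h\mathbf A_H^{-1}(\mathbf I_H^h)^T\mathbf A. \tag{1.1}
$$

Without preconditioning, the fixed-stepsize iteration for $\mathbf A\mathbf x=\mathbf f$ changes the error according to

$$
\mathbf e_k=\mathbf e_{k-1}+c_1(\mathbf e_{k-1}-\mathbf e_{k-2})-(c_2\mathbf A+c_3\boldsymbol\Pi)\,\mathbf e_{k-1}. \tag{1.2}
$$

In [5], the matrix $c_2\mathbf A+c_3\boldsymbol\Pi$ is written as $c_{23}\mathbf A_\alpha$, where

$$
\mathbf A_\alpha=\alpha\mathbf A+(1-\alpha)\boldsymbol\Pi,\qquad \alpha\in(0,1].
$$

We call $a_i$ *coarse* if $i\le N_c$ and *fine* otherwise. The extreme coarse eigenvalues are $a_{cmin}$ and $a_{cmax}$, and the extreme fine ones are $a_{fmin}$ and $a_{fmax}$. The larger of the widths of the two groups is

$$
w=\max\left(a_{fmax}-a_{fmin},\ a_{cmax}-a_{cmin}\right).
$$

### 1.2. Spectral coarse-grid correction

Eigenvector coarse spaces are a standard model in two-grid theory [3] and in deflation [4]. Carpentieri, Duff, and Giraud [2] used an additive correction of this kind to shift selected eigenvalues. Nabben and Vuik [6] considered the weighted correction and compared it with deflation. The shift described in Lemma 2.2 is therefore known, and it is also the starting point of [5].

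We know of two proofs of the optimal-weight theorem, one in each of two versions of [5]. Both assume $a_{cmin}\le a_{fmin}$ and $a_{cmax}\le a_{fmax}$. Both write $\kappa$ as a maximum divided by a minimum, compute the two breakpoints in $\alpha$, and split into two cases according to the order of these breakpoints. The earlier version settles the first case by the bound $\kappa\ge a_{fmax}/a_{fmin}$, and the second by differentiating $\kappa$ on three intervals. The later version examines three intervals in the first case and leaves the second to similar reasoning. Inequality (2.4) below sharpens the bound $\kappa\ge a_{fmax}/a_{fmin}$ to one that is always attained.

## 2. Convergence factor analysis for quadratic problems

### 2.1. The role of the condition number

With $\mathbf M=c_2\mathbf A+c_3\boldsymbol\Pi$, the ACF of (1.2) is the spectral radius $\rho$ of

$$
\boldsymbol\Upsilon=\begin{bmatrix}(1+c_1)\mathbf I-\mathbf M&-c_1\mathbf I\\ \mathbf I&\mathbf 0\end{bmatrix}. \tag{2.1}
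$$

The next lemma is not new. Part (i) is the argument of Arjevani, Shalev-Shwartz, and Shamir [1], who evaluate the characteristic polynomial at $1$. Part (ii) is Polyak's tuning of the heavy-ball method [7].

**Lemma 2.1.** *In (2.1), let $c_1$ be real and let $\mathbf M$ be any matrix with real eigenvalues.*

*(i) If $\rho<1$, then the eigenvalues of $\mathbf M$ lie in $[(1-\rho)^2,(1+\rho)^2]$.*

*(ii) If $0\le q<1$, $c_1=q^2$, and the eigenvalues of $\mathbf M$ lie in $[(1-q)^2,(1+q)^2]$, then $\rho=q$.*

*Proof.* Deferred to Appendix A. $\square$

Now let $\mathbf M=c\mathbf W$, where $c$ is real and $\mathbf W$ has positive eigenvalues and condition number $\kappa$. Part (i) gives $\sqrt\kappa\le(1+\rho)/(1-\rho)$ whenever $\rho<1$. Together with part (ii), this shows that

$$
\rho\ \ge\ q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
\qquad\text{with equality for }\ c_1=q^2,\quad c=\frac{(1-q)^2}{\lambda_{min}(\mathbf W)}. \tag{2.2}
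$$

For $\mathbf W=\mathbf A_\alpha$, these are the optimal ACF and stepsizes of [5, Section 3.1]. Only positivity of the eigenvalues was used, so (2.2) also covers the general prolongations and SPD preconditioners allowed there.

### 2.2. Optimizing the condition number of $\mathbf A_\alpha$

We first record the effect of the CGC on the spectrum.

**Lemma 2.2.** *For real $s$ and $t$, the eigenvalues of $s\mathbf A+t\boldsymbol\Pi$ are $sa_i+t$ for $i\le N_c$ and $sa_i$ for $i>N_c$.*

*Proof.* By (1.1), $\boldsymbol\Pi\,\mathbf I_H^h=\mathbf I_H^h$, and $\boldsymbol\Pi$ maps into the range of $\mathbf I_H^h$. In the basis $\mathbf a_1,\dots,\mathbf a_N$, therefore, $\boldsymbol\Pi$ has the form $\left[\begin{smallmatrix}\mathbf I&*\\ \mathbf 0&\mathbf 0\end{smallmatrix}\right]$, while $\mathbf A$ is diagonal. Hence $s\mathbf A+t\boldsymbol\Pi$ is triangular with the stated diagonal. $\square$

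In particular, the eigenvalues of $\mathbf A+t\boldsymbol\Pi$ are all positive exactly when $t>-a_{cmin}$. The second assertion below is the theorem of [5], without the hypothesis $a_{cmax}\le a_{fmax}$.

**Theorem 2.3.** *Over all $t>-a_{cmin}$, the minimum of $\kappa(\mathbf A+t\boldsymbol\Pi)$ is $\kappa_{opt}=1+w/a_{fmin}$, and it is attained at $t_{opt}=a_{fmin}-a_{cmin}$.*

*Consequently, if $a_{cmin}\le a_{fmin}$, then $\kappa(\mathbf A_\alpha)$ is minimized over $\alpha\in(0,1]$ by*

$$
\alpha_{opt}=\frac1{1+a_{fmin}-a_{cmin}}\le1,
$$

*and its minimum is*

$$
\kappa_{opt}=
\begin{cases}
\dfrac{a_{fmax}}{a_{fmin}}&\text{if } a_{fmax}-a_{fmin}\ge a_{cmax}-a_{cmin},\\[2ex]
1+\dfrac{a_{cmax}-a_{cmin}}{a_{fmin}}&\text{otherwise.}
\end{cases} \tag{2.3}
$$

*Proof.* By Lemma 2.2, the spectrum of $\mathbf A+t\boldsymbol\Pi$ consists of the fine eigenvalues and a translate of the coarse ones. It is at least as wide as either group, and it contains $a_{fmin}$. Thus $\lambda_{max}-\lambda_{min}\ge w$ and $0<\lambda_{min}\le a_{fmin}$, so

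$$
\kappa=1+\frac{\lambda_{max}-\lambda_{min}}{\lambda_{min}}\ \ge\ 1+\frac{w}{a_{fmin}}. \tag{2.4}
$$

At $t=t_{opt}$ both groups start at $a_{fmin}$. Then $\lambda_{min}=a_{fmin}$ and $\lambda_{max}=a_{fmin}+w$, and equality holds.

For the second assertion, $\mathbf A_\alpha=\alpha(\mathbf A+t\boldsymbol\Pi)$ with $\alpha=1/(1+t)$, and the factor $\alpha$ does not affect $\kappa$. The range $\alpha\in(0,1]$ corresponds to $t\ge0$, which includes $t_{opt}$ when $a_{cmin}\le a_{fmin}$. Formula (2.3) is $1+w/a_{fmin}$ with $w$ written out. $\square$

*Remark 2.4.* The two branches of (2.3) only record which group of eigenvalues is wider. The same weight is optimal in both because aligning the left ends of the groups does not involve their widths.

### 2.3. Optimizing all three stepsizes

The restriction $\alpha\in(0,1]$ in [5] excludes stepsizes $c_2$ and $c_3$ of opposite signs. Since Theorem 2.3 allows negative $t$, we can lift this restriction and drop both ordering hypotheses.

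**Corollary 2.5.** *The minimum ACF of (1.2) over $(c_1,c_2,c_3)\in\mathbb R^3$ is $q=(\sqrt{\kappa_{opt}}-1)/(\sqrt{\kappa_{opt}}+1)$. It is attained at*

$$
c_1=q^2,\qquad c_2=\frac{(1-q)^2}{a_{fmin}},\qquad c_3=c_2\,(a_{fmin}-a_{cmin}).
$$

*Proof.* Since $q<1$, we need only consider stepsizes with $\rho<1$. By Lemma 2.1(i), the eigenvalues of $\mathbf M$ are then positive. By Lemma 2.2 they include $c_2a_{fmin}$ and $c_2a_{cmin}+c_3$. Hence $\mathbf M=c_2(\mathbf A+t\boldsymbol\Pi)$ with $c_2>0$ and $t>-a_{cmin}$, and (2.2) and Theorem 2.3 give $\rho\ge q$. The stated stepsizes are those of (2.2) for $\mathbf W=\mathbf A+t_{opt}\boldsymbol\Pi$. $\square$

### 2.4. A connection with smoothing analysis

For practical prolongations, [5, Section 3.3] models the nonzero eigenvalues of the CGC matrix as lying in an interval $[\gamma_{min},\gamma_{max}]$. With $t=(1-\alpha)/\alpha$, the resulting estimate of the condition number is

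$$
\tilde\kappa(t)=\frac{\max(a_{fmax},\ a_{cmax}+t\gamma_{max})}{\min(a_{fmin},\ a_{cmin}+t\gamma_{min})}. \tag{2.5}
$$

Its minimizer is stated there by analogy with the main theorem. Our argument proves that formula under an explicit condition.

**Lemma 2.6.** *Let $a_{fmin}>0$, $0<\gamma_{min}\le\gamma_{max}$, and $g=\gamma_{max}/\gamma_{min}$. Suppose that*

$$
w_g:=\max(a_{fmax}-g\,a_{fmin},\ a_{cmax}-g\,a_{cmin})\ge0 .
$$

*Over all $t$ for which the denominator of (2.5) is positive, the minimum of $\tilde\kappa$ is $g+w_g/a_{fmin}$. It is attained at $t=(a_{fmin}-a_{cmin})/\gamma_{min}$.*

*Proof.* Deferred to Appendix B. $\square$

*Remark 2.7.* The condition $w_g\ge0$ holds whenever $a_{cmin}=0$, as in the Fourier analysis of the diffusion problems in [5]. It cannot be omitted in general. Take $a_{cmin}=a_{cmax}=1$, $a_{fmin}=a_{fmax}=2$, $\gamma_{min}=1$, and $\gamma_{max}=3$. The formula gives $t=1$, but $\tilde\kappa(1)=2$ exceeds $\tilde\kappa(1/3)=3/2$.

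## 3. Conclusion

With an eigenvector prolongation, an optimal CGC weight in SESOP-TG is the one that moves the smallest coarse eigenvalue onto the smallest fine eigenvalue. The single inequality (2.4) proves this and gives both branches of the optimal condition number. The same reasoning yields the optimal fixed stepsizes without sign restrictions, and a sufficient condition for the weight used in smoothing analysis to be optimal.

## Appendix A. Proof of Lemma 2.1

A nonzero vector $(\mathbf v_1,\mathbf v_2)$ is an eigenvector of $\boldsymbol\Upsilon$ with eigenvalue $r$ exactly when

$$
\mathbf v_1=r\mathbf v_2\quad\text{and}\quad\big[(r^2-(1+c_1)r+c_1)\mathbf I+r\mathbf M\big]\mathbf v_2=\mathbf 0 .
$$

So the eigenvalues of $\boldsymbol\Upsilon$ are the roots of the real quadratics

$$
p_\lambda(r)=r^2-(1+c_1-\lambda)r+c_1=(r-r_1)(r-r_2),
$$

where $\lambda$ ranges over the eigenvalues of $\mathbf M$.

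(i) The roots $r_1,r_2$ are complex conjugates or both lie in $(-1,1)$. Hence $\lambda=p_\lambda(1)=|1-r_1|\,|1-r_2|$, and each factor lies in $[1-\rho,1+\rho]$.

(ii) The hypothesis says that $|1+q^2-\lambda|\le2q$, so the discriminant of $p_\lambda$ is nonpositive. Hence $r_2=\bar r_1$ and $|r_1|^2=|r_2|^2=r_1r_2=q^2$. $\square$

## Appendix B. Proof of Lemma 2.6

Let $U$ and $L>0$ be the numerator and denominator of (2.5). Their first arguments give $U-gL\ge a_{fmax}-g\,a_{fmin}$. Their second arguments give $U-gL\ge a_{cmax}-g\,a_{cmin}$, because $t$ cancels. Thus $U-gL\ge w_g\ge0$. Since $L\le a_{fmin}$,

$$
\tilde\kappa=g+\frac{U-gL}{L}\ \ge\ g+\frac{w_g}{a_{fmin}} .
$$

At $t=(a_{fmin}-a_{cmin})/\gamma_{min}$ the two arguments of the minimum coincide. Then $L=a_{fmin}$ and $U-gL=w_g$, so equality holds. $\square$
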